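# THE EVALUATION COMPLEXITY OF MINIMIZING MAX-LINEAR BLACK-BOX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study how many exact function values are needed to minimize a black box that is the maximum of $m\ge n+1$ affine functions of $n$ variables. The function is 1-Lipschitz with a minimizer in the unit ball, and only evaluations are counted. We show that finding an exact minimizer takes $\Theta(mn)$ evaluations, with or without randomization.

Our main result is that, for large $n$ and accuracy $\epsilon\le 2^{-12}/\sqrt n$, every deterministic method needs $\Omega(n\min\{m,\,n\log(1/(\epsilon\sqrt n))\})$ evaluations. This is tight whenever the minimum is $m$. For general convex Lipschitz functions and $\epsilon\le 1/n$ it gives the lower bound $\Omega(n^2\log(1/\epsilon))$, which is $n$ times the classical bound for subgradient methods and within a factor $\log n$ of Protasov's upper bound. For randomized methods on general convex Lipschitz functions we prove $\Omega(n^2\log(1/\epsilon)/\log n)$ when $n$ is large and $\epsilon\le n^{-7}$.

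**KEYWORDS:** Derivative-free optimization, max-linear functions, black-box functions, oracle complexity, lower bounds.

## 1. Introduction

Liuzzi, Lucidi, Rinaldi, and Vicente [8] proposed trust-region methods for nonsmooth black-box functions in which a max-linear model is built from function values alone. They asked what can be said when the objective is itself max-linear, and what can be said about the rate of progress. We address these questions for all methods that use function values. The issue is how much it costs to discover a nonsmooth structure when neither the slopes of the pieces nor the identity of the active piece are returned.

If the active piece is returned, Kelley's method [5] terminates after $O(m)$ calls. For general convex functions and small $\epsilon$, the number of subgradients needed is $\Theta(n\log(1/\epsilon))$ [9]. With function values only, Protasov [10] obtained the deterministic upper bound $O(n^2\log n\log(1/\epsilon))$. Lower bounds that reflect the absence of derivatives are recent. Kerger [6] proved a nearly quadratic one using maxima of $n/2$ linear functions, and further bounds appear in [3]. To our knowledge, the known lower bounds of quadratic type stop growing as $\epsilon\to0$.[^1] They leave open whether a method could spend about $n^2$ evaluations once and then gain each further digit much more cheaply.

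We show that this is impossible. Let $D(n,m,\epsilon)$ and $R(n,m,\epsilon)$ be the deterministic and randomized evaluation complexities, defined below, where $m=\infty$ stands for general convex functions. For $n\ge n_0$, $n+1\le m\le\infty$, and $0\le\epsilon\le2^{-12}/\sqrt n$, we prove

$$c\,n\min\Big\{m,\ n\log\frac1{\epsilon\sqrt n}\Big\}\ \le\ D(n,m,\epsilon)\ \le\ (2n+5)m. \tag{1}$$

Thus, once $\log(1/(\epsilon\sqrt n))$ reaches $m/n$, a deterministic method needs as many evaluations as the function has coefficients, up to a constant factor. For exact minimization, randomization changes only the constant: for all $n\ge1$ and finite $m\ge n+1$,

$$\Big\lfloor\frac m{n+1}\Big\rfloor\frac{n(n+3)}2\ \le\ R(n,m,0)\ \le\ (n+3)m. \tag{2}$$

Finally, for $n\ge n_0$ and $0<\epsilon\le n^{-7}$,

$$c\,\frac{n^2\log(1/\epsilon)}{\log n}\ \le\ R(n,\infty,\epsilon)\ \le\ Cn^2\log(1/\epsilon). \tag{3}$$

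Our contribution lies in the lower bounds. Describing the uncertainty about a max-linear function by one convex set per piece follows [6], and nesting hard instances at decreasing scales goes back to [9]. The difficulty in (1) is to force order $n^2$ evaluations using only $O(n)$ new pieces, while the scale decreases by only a constant factor. We do this with pieces whose hidden parts are small in the Euclidean norm but large in the $\ell_1$ norm. Such a part is negligible at a typical point of a cube. Yet, after the method has made its queries, most of the hidden parts can still be turned toward one random point, creating a new minimum there without changing any answer.

Section 2 gives the upper bounds, Section 3 the deterministic lower bound, and Section 4 the randomized ones. Section 5 lists what remains open. Norms are Euclidean unless indicated otherwise. The letters $c,C,n_0$ denote positive absolute constants, and "large" means larger than an absolute constant.

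We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max_{1\le i\le m}\{a_i^\top x+b_i\},\quad\|a_i\|\le1,$$

where $f$ has a minimizer in the unit ball. The affine functions in the maximum are its *pieces*. For $m=\infty$ we allow every convex 1-Lipschitz function with a minimizer in the unit ball.

A deterministic method chooses each query in $\mathbb R^n$, and its output, as a Borel function of the exact values received so far. A randomized method also uses a random seed. The number $D(n,m,\epsilon)$ is the least budget of evaluations with which some deterministic method outputs a point with $f(x)-\min f\le\epsilon$ for every $f$ in the class. The number $R(n,m,\epsilon)$ is defined likewise, with success probability at least $2/3$ for every $f$. Both are nondecreasing in $n$ and $m$. In lower bound proofs we regard the output as one more query, repeated forever.

[^1]: For smooth convex functions, the corresponding missing logarithmic factor is recorded in [12, Appendix G.4]. Our results concern the nonsmooth case.

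## 2. A trust-region-type algorithm based on a max-linear model

The algorithm of this section combines Kelley's method with a counting argument from the probing of polytopes, due to Dobkin, Edelsbrunner, and Yap [2]. We first observe that one evaluation decides whether an interpolating affine function is a piece.

**Lemma 2.1.** *Let $f$ be max-linear, and let the affine function $\ell$ interpolate $f$ at $n+1$ affinely independent points with barycenter $b$. Then $\ell$ is a piece of $f$ if and only if $f(b)=\ell(b)$.*

*Proof:* Convexity gives $f(b)\le\ell(b)$, and a piece satisfies the reverse inequality. Conversely, suppose that $f(b)=\ell(b)$. A piece active at $b$ is at most $\ell$ at the $n+1$ points and has the same average over them. It therefore agrees with $\ell$ at all of them, and so it equals $\ell$. ∎

Given a finite sample set $Y$, a *candidate* is an affine function interpolating $f$ at $n+1$ affinely independent points of $Y$. A point $y$ is *generic* if it lies in no affine hull of $n$ or fewer points of $Y$, and no two distinct candidates agree at $y$. The nongeneric points lie in finitely many hyperplanes.

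**Algorithm `DFO-ML`**

**Initialization.** Set $Y=P=\emptyset$, $x_0=0$, and $\Delta_0=1$.

**For** $k=0,1,\dots$

1. Choose a generic $y$ with $\|y-x_k\|<\Delta_k$ and evaluate $f(y)$. If a candidate $\ell$ satisfies $\ell(y)=f(y)$, test it by Lemma 2.1. Then add $y$ to $Y$. Repeat until a test is passed, and add that $\ell$ to $P$.
2. Set $M=\max_{\ell\in P}\ell$ and let $x_{k+1}$ minimize $M$ over the unit ball.
3. Set $\Delta_{k+1}=(f(x_{k+1})-M(x_{k+1}))/2$. **If** $\Delta_{k+1}=0$ **Then** return $x_{k+1}$.

**End For**

The radius is chosen so that no sample is spent on a piece that is already known.

**Theorem 2.2.** *For finite $m$, Algorithm `DFO-ML` returns a minimizer after at most $(2n+5)m$ evaluations. If the samples are drawn uniformly from the balls in Step 1, the tests can be omitted, and $(n+3)m$ evaluations suffice almost surely.*

*Proof:* We always have $M\le f$. At termination, $x_{k+1}$ therefore minimizes $f$ over the unit ball, and hence over $\mathbb R^n$.

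Since $f-M$ is 2-Lipschitz, every sample satisfies $f(y)>M(y)$, with $M=-\infty$ initially. Charge each sample to one piece active at it. That piece is not yet in $P$. If it receives an $(n+2)$-th charge, its first $n+1$ samples have already made it a candidate. By genericity it is the only candidate matching the new value, so it is tested and enters $P$.

There are thus at most $(n+2)m$ samples, and at most as many tests. Each iteration adds a new piece, so Step 3 uses at most $m$ evaluations.

Uniform samples are almost surely generic. A candidate that is not a piece agrees with $f$ only on a null set, so almost surely every test would be passed. ∎

For large $m$ one uses finite differences at randomly perturbed points, as in [7]. We include this standard argument to show that exact values cause no extra logarithmic factor.

**Proposition 2.3.** *For $0<\epsilon\le1/2$, one has $R(n,\infty,\epsilon)\le Cn^2\log(1/\epsilon)$.*

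*Proof:* Let $N=\lceil3n\log(4/\epsilon)\rceil$, $\delta=\epsilon/(6\sqrt n)$, and $h=\delta^2/(3nN)$. Starting from the unit ball, perform the following step $N$ times, stopping if the current convex set becomes empty. Take its centroid $z$, draw $y$ uniformly from $z+[-\delta,\delta]^n$, and compute the forward difference gradient $g$ at $y$ with step $h$. Discard the points $x$ with $g^\top(x-z)\ge0$.

Almost surely $f$ is differentiable at $y$, and each partial derivative lies between the backward and forward differences. Integration along that coordinate shows that their expected gap is at most $h/\delta$. With probability at least $2/3$, we therefore have $\|g-\nabla f(y)\|\le\delta$ at every step. A point $x$ discarded at a given step then satisfies

$$f(x)\ \ge\ f(y)-\sqrt n\,\delta-2\delta\ \ge\ f(y)-\epsilon/2.$$

A cut through the centroid retains at most the fraction $1-1/e$ of the volume [4]. The image of the unit ball under contraction by $\epsilon/4$ toward a minimizer in that ball must therefore lose a point. On this image $f\le\min f+\epsilon/2$, so the best $y$ is $\epsilon$-optimal. The cost is at most $(n+1)N$. ∎

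## 3. A lower bound for deterministic methods

### 3.1. A random max-linear model

We first describe what order $d^2$ evaluations reveal about $d$ Gaussian pieces. For an affine subspace $A$, let $\gamma_A$ be the standard Gaussian measure on $A$, centered at its point of least norm. Its density with respect to volume on $A$ is at most one. We use the following standard fact, which follows by conditioning on one observation at a time.

**Property 3.1.** *Let $G_1,\dots,G_d$ be independent standard Gaussian vectors. Observe successively the numbers $G_{i_t}^\top q_t$, where the indices $i_t$ are fixed and each $q_t$ is a Borel function of the earlier observations. Given the observations, the $G_i$ are independent with laws $\gamma_{A_i}$, where $A_i$ is the affine subspace defined by the observations of $G_i$.*

Throughout this section $d$ is large and $T=\lfloor d^2/300\rfloor$. Let $G=(G_1,\dots,G_d)$ have independent standard Gaussian *rows* $G_i\in\mathbb R^d$. Consider

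$$\varphi=\max_{0\le i\le d}\varphi_i,\qquad\varphi_0=p_0,\qquad\varphi_i(x)=p_i(x)+G_i^\top q(x)\quad(i\ge1), \tag{4}$$

where $p_0,\dots,p_d$ and $q$ are fixed Borel maps. Fix also a closed convex set $W\subset\mathbb R^d$.

Let a deterministic method query $\varphi$ at $x_1,\dots,x_T$. Its *record* consists of the answers $y_t=\varphi(x_t)$ and the *labels* $i_t$, where $i_t$ is the least index attaining the maximum. The record determines the queries. For $1\le i\le d$, it also determines the convex sets

$$\begin{aligned}
A_i&=\{g:\ p_i(x_t)+g^\top q(x_t)=y_t\ \text{ whenever } i_t=i\},\\
V_i&=\{g\in A_i\cap W:\ p_i(x_t)+g^\top q(x_t)\le y_t\ \text{ for all } t,\text{ strictly if } i<i_t\}.
\end{aligned}$$

Put $\pi_i=\gamma_{A_i}(V_i)$. We call row $i$ *open* if

$$\dim A_i\ge d/2\qquad\text{and}\qquad\pi_i\ge d^{-d/32}. \tag{5}$$

**Lemma 3.1.** *The following statements hold.*

*(a) For any record that occurs, the matrices in $W^d$ producing it are exactly those in $V_1\times\dots\times V_d$.*

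*(b) Given the record and the event $G\in W^d$, the rows are independent, and $G_i$ has the law $\gamma_{A_i}$ conditioned on $V_i$.*

*(c) The probability that $G\in W^d$ and more than $d/4$ rows fail to be open is at most $1/100$.*

*Proof:* Statement (a) follows by induction on $t$, since the conditions on $p_0(x_t)$ depend only on the record.

Fix a sequence $\iota\in\{0,\dots,d\}^T$. In the *forced run*, query $t$ is answered by $\varphi_{\iota_t}(x_t)$, whether or not this is the maximum. Its answers $y$, together with $\iota$, define sets $A_i$ and $V_i$ as above. Let $E_\iota$ be the event that $G\in W^d$ and the true labels are $\iota$. On $E_\iota$ the two runs coincide.

Given $y$, either the values $p_0(x_t)$ rule out $E_\iota$, or $E_\iota$ is the event $G\in\prod_iV_i$. Property 3.1, applied to the forced run, gives (b). It also gives

$$\Pr\Big(E_\iota\ \text{ and }\ \prod_i\pi_i\le\tau\Big)\ \le\ \tau .$$

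Take $\tau=(d+1)^{-T}/100$ and sum over $\iota$. Except on an event of probability at most $1/100$, $G\in W^d$ implies

$$\sum_i\log(1/\pi_i)\ \le\ T\log(d+1)+\log100\ \le\ 2T\log d .$$

At most $64T/d$ rows then violate the second condition in (5). A row violating the first is the label of more than $d/2$ queries, so there are at most $2T/d$ such rows. Since $66T/d\le d/4$, we obtain (c). ∎

For $v$ uniform in a cube, a fixed vector of norm $O(\sqrt d)$ has scalar product $O(\sqrt d)$ with $v$. The next lemma shows that an open row, chosen after $v$, can do much better. We use the Blaschke–Santaló inequality [1]: if a convex body $Q\subset\mathbb R^k$ has its centroid at the origin, then $\mathrm{vol}(Q)\,\mathrm{vol}(Q^\circ)\le\omega_k^2$. Here $Q^\circ$ is the polar body, and $\omega_k\le(2\pi e/k)^{k/2}$ is the volume of the unit ball. We also use Hoeffding's inequality: for $v$ uniform in $[-1,1]^d$,

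$$\Pr(|a^\top v|>t)\ \le\ 2\exp\big(-t^2/(2\|a\|^2)\big). \tag{6}$$

**Lemma 3.2.** *Suppose that $W\subset\{g:\|g\|\le2\sqrt d\}$. Fix a record in which row $i$ is open, and let $v$ be uniform in $[-1,1]^d$. With probability at least $1-d^{-2}$, some $g\in V_i$ satisfies $g^\top v\le-d^{7/8}$.*

*Proof:* Put $t=d^{7/8}$ and $k=\dim A_i$. Let $b$ be the centroid of $V_i$, and let $Q=\overline{V_i}-b$. This is a convex body in the linear space $A_i-b$, with $\mathrm{vol}(Q)\ge\pi_i\ge d^{-d/32}$. Let $\Pi$ be the orthogonal projection onto that space.

By (6), $b^\top v\le t$ except with probability $2\exp(-d^{3/4}/8)$. If $b^\top v\le t$ and no suitable $g$ exists, then $-(g-b)^\top v\le2t$ for all $g\in V_i$. This means that $-\Pi v\in2tQ^\circ$.

The density of $v$ is at most $3^d$ times the standard Gaussian density. The last event therefore has probability at most

$$3^d(2t)^k\,\mathrm{vol}(Q^\circ)\ \le\ 3^d(2t)^k(35/d)^k\,d^{d/32}\ \le\ 210^d\,d^{-k/8+d/32}\ \le\ 210^d\,d^{-d/32}.$$

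For large $d$, the two exceptional probabilities add up to at most $d^{-2}$. ∎

### 3.2. A resisting max-linear function

Write $x=(u,w)\in\mathbb R^d\times\mathbb R^d$, and let $\bar u$ be the average of the coordinates of $u$. For vectors $\xi_1,\dots,\xi_d\in\mathbb R^d$ with average $\bar\xi$, define

$$H_\xi(x)=\max\Big\{\max_{1\le i\le d}\{u_i+\xi_i^\top w\},\ \ -\bar u,\ \ \|x\|_\infty-2\Big\}. \tag{7}$$

This function has $5d+1$ pieces. Averaging the first $d$ pieces, and then averaging the result with $-\bar u$, gives $H_\xi(x)\ge\bar\xi^\top w/2$. Combining this with $H_\xi(x)\ge\|x\|_\infty-2$, with weights $15/16$ and $1/16$, yields

$$\|\bar\xi\|_1\le\frac1{16}\quad\Longrightarrow\quad H_\xi(x)\ \ge\ \frac{\|x\|_\infty}{32}-\frac18\quad\text{for all }x. \tag{8}$$

We will answer $T$ queries with a function satisfying (8). We will then replace it by one that gives the same answers but reaches the value $-1/2$. The pieces that are not open are lowered through $u$, and the open ones through $w$.

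Fix a deterministic method and an integer $J\ge1$. Set

$$r=2^{-5},\qquad s=2^{-12},\qquad z_0=0,\qquad\beta_0=0,\qquad\beta_{l+1}=\beta_l-s^l/4.$$

The construction has stages $l=0,\dots,J-1$. Before stage $l$, we have fixed the first $lT$ queries and answers, a center $z_l$, and functions $F_0,\dots,F_{l-1}$. The *coordinates of stage $l$* of a point $x$ are $x^{(l)}=(x-z_l)/r^l$. Each stage has three steps.

**(A) Protecting the earlier answers.** Let $W$ be the set of $g\in\mathbb R^d$ such that $\|g\|\le2\sqrt d$ and

$$|d^{-3/4}g^\top w|\ \le\ 2^k\|w\|_\infty \tag{9}$$

for every $1\le k\le l$ and every query $x$ of stage $l-k$, where $(u,w)=x^{(l)}$. This set is closed and convex. For a standard Gaussian $g$, the variable $d^{-3/4}g^\top w$ has variance at most $d^{-1/2}\|w\|_\infty^2$. Hence, uniformly in $l$,

$$\Pr(g\notin W)\ \le\ e^{-d/2}+2T\sum_{k\ge1}\exp(-4^k\sqrt d/2)\ \le\ \frac1{100d}.$$

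**(B) Answering $T$ queries.** Put $\xi_i=d^{-3/4}G_i$. Let the method continue from its fixed history for $T$ queries against

$$\max\{F_0(x),\dots,F_{l-1}(x),\ \beta_l+s^lH_\xi(x^{(l)})\}.$$

This function has the form (4). We have $\Pr(G\in W^d)\ge0.99$ and $\mathbb E\|\bar\xi\|_1\le d^{-1/4}$. By Lemma 3.1(c) and Markov's inequality, there is a matrix $G^0\in W^d$ for which $\|\bar\xi\|_1\le1/16$ and the set $S$ of rows that are not open has $|S|\le d/4$.

Fix the record of $G^0$. By (8), the answer $y$ to any query $x$ of this stage satisfies

$$y\ \ge\ \beta_{l+1}+s^l\,\frac{\|x^{(l)}\|_\infty+4}{32}. \tag{10}$$

**(C) Creating a lower point.** Choose $w_l\in[-1,1]^d$ with the following properties:

- (i) For each $i\notin S$, some $g_i\in V_i$ satisfies $g_i^\top w_l\le-d^{7/8}$.
- (ii) For each $i\in S$, $|d^{-3/4}(G_i^0)^\top w_l|\le1/2$.
- (iii) For $1\le k\le l$, each vector $\xi_i$ defining $F_{l-k}$ satisfies $|\xi_i^\top w_l|\le2^k$.

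Such a point exists. The scaled rows in (ii) and (iii) have norm at most $2d^{-1/4}$. By Lemma 3.2 and (6), a uniform point of the cube fails with probability at most

$$d^{-1}+2d\,e^{-\sqrt d/32}+2d\sum_{k\ge1}e^{-4^k\sqrt d/8}\ <\ 1.$$

Set $g_i=G_i^0$ for $i\in S$. Now take $\xi_i=d^{-3/4}g_i$ for all $i$, and define

$$H_l=H_\xi,\qquad F_l(x)=\beta_l+s^lH_l(x^{(l)}).$$

Every $g_i$ belongs to $V_i$. By Lemma 3.1(a), $\max\{F_0,\dots,F_l\}$ gives exactly the answers fixed in (B).

Let $v_l=(u,w_l)$, where $u_i=-1$ for $i\in S$ and $u_i=1$ otherwise. At $v_l$, the open pieces in (7) are at most $1-d^{1/8}$, and those indexed by $S$ are at most $-1/2$. Moreover $-\bar u\le-1/2$ and $\|v_l\|_\infty=1$. Therefore

$$H_l(v_l)\ \le\ -1/2. \tag{11}$$

The stage ends by setting $z_{l+1}=z_l+r^lv_l$.

After the last stage, we define

$$f=\max\{F_0,\dots,F_{J-1},\ \beta_J\}. \tag{12}$$

### 3.3. Complexity analysis

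We first check that later stages do not change earlier answers.

**Lemma 3.3.** *The function (12) reproduces all $JT$ answers, and each answer is at least $\beta_J+s^{J-1}/8$.*

*Proof:* Let $x$ be a query of stage $j$, with answer $y=\max_{l\le j}F_l(x)$. The bound $y\ge\beta_J+s^{J-1}/8$ follows from (10).

Let $l=j+k$ with $k\ge1$. Since $\|z_l-z_j\|_\infty\le2r^j$, we have

$$\|x^{(l)}\|_\infty\le r^{-k}(\|x^{(j)}\|_\infty+2).$$

The rows of stage $l$ satisfy (9), so $H_l(x^{(l)})\le(1+2^k)\|x^{(l)}\|_\infty\le3^k\|x^{(l)}\|_\infty$. Using $\beta_l\le\beta_{j+1}$, we obtain

$$F_l(x)\ \le\ \beta_{j+1}+s^j(3s/r)^k\big(\|x^{(j)}\|_\infty+2\big).$$

As $3s/r<1/32$, inequality (10) gives $F_l(x)\le y$. ∎

Next we check that all the earlier pieces remain low at the final center.

**Lemma 3.4.** *The function (12) attains its minimum $\beta_J$ at $z_J$.*

*Proof:* In the coordinates of stage $j$, the point $z_J$ is

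$$v_j+\sum_{k=1}^{J-1-j}r^kv_{j+k}.$$

By (iii), moving from $v_j$ to this point changes each piece of $H_j$ by at most

$$\sum_{k\ge1}r^k(1+2^k)=\frac1{31}+\frac1{15}<\frac18 .$$

From (11) we get $F_j(z_J)\le\beta_j-3s^j/8$. Also $\beta_j-\beta_J\le s^j/(4(1-s))\le3s^j/8$. Hence $F_j(z_J)\le\beta_J$ for all $j$, while $f\ge\beta_J$ everywhere. ∎

We can now prove the main result.

**Theorem 3.5.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $n+1\le m\le\infty$, and $0\le\epsilon\le2^{-12}/\sqrt n$,*

$$D(n,m,\epsilon)\ \ge\ c\,n\min\Big\{m,\ n\log\frac1{\epsilon\sqrt n}\Big\},$$

*where the logarithm is $+\infty$ if $\epsilon=0$.*

*Proof:* The function (12) has at most $J(5d+1)+1\le6dJ$ pieces. Their slopes have norm at most $1+2d^{-1/4}\le2$, and $\|z_J\|\le\sqrt{2d}/(1-r)\le2\sqrt d$. Thus $x\mapsto f(2\sqrt d\,x)/(4\sqrt d)$ belongs to our class in dimension $2d$.

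Apply the construction to the correspondingly rescaled method. By Lemmas 3.3 and 3.4, each of the first $JT$ queries has error at least $s^{J-1}/(32\sqrt d)$. Consequently,

$$D(2d,\,6dJ,\,\epsilon)\ \ge\ J\Big\lfloor\frac{d^2}{300}\Big\rfloor\qquad\text{whenever}\qquad\epsilon<\frac{2^{-12(J-1)}}{32\sqrt d}. \tag{13}$$

Take $d=\lfloor n/6\rfloor$ and

$$J=\Big\lfloor\min\Big\{\frac mn,\ \frac1{12}\log_2\frac1{\epsilon\sqrt n}\Big\}\Big\rfloor\ \ge\ 1,$$

with $J$ arbitrarily large if both terms are infinite. Then $6dJ\le m$ and $\epsilon\le2^{-12J}/\sqrt n$, so (13) applies. Monotonicity in $n$ and $m$ completes the proof. ∎

**Remark 3.1.** *Inequality (13) limits the rate of progress. For large $n$ and any $N$, every deterministic method has error at least $c\,n^{-1/2}\exp(-CN/n^2)$ after $N$ evaluations on some max-linear function with $O(n+N/n)$ pieces. This includes the methods of [8] run with any fixed sequence of directions.*

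## 4. Lower bounds for randomized methods

### 4.1. Nested random functions

Step (C) changes the function after seeing the queries, which cannot be done against a random seed. We instead nest independent random functions.

Call a convex 1-Lipschitz function $H$ *admissible with constant $\Lambda\ge1$* if it has a minimizer $z(H)$ in the unit ball, $|\min H|\le1$, and

$$H(x)\ge\min H+1\qquad\text{whenever }\|x-z(H)\|\ge\Lambda.$$

By convexity, $H(x)-\min H\ge\|x-z(H)\|/\Lambda$ at all such points.

Let $H_1,\dots,H_J$ be independent copies of a random function that is admissible with a fixed constant $\Lambda$. Let $\eta_1,\dots,\eta_J\in(0,1]$, and put $\kappa_j=\eta_j/(8\Lambda)$. Starting from $z_1=0$, $\beta_1=0$, and $r_1=s_1=1/2$, define

$$F_j(x)=\beta_j+s_jH_j\Big(\frac{x-z_j}{r_j}\Big),\qquad U_j=\{x:F_j(x)\le\min F_j+s_j\eta_j\},$$

$$z_{j+1}=z_j+r_jz(H_j),\quad r_{j+1}=\kappa_jr_j,\quad s_{j+1}=\kappa_j^2s_j,\quad\beta_{j+1}=\min F_j+s_j\eta_j/2.$$

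Let $f_j=\max\{F_1,\dots,F_j\}$ and $f=f_J$.

**Lemma 4.1.** *The function $f$ is convex and 1-Lipschitz, and has a minimizer in the unit ball. The sets $U_j$ decrease with $j$, and $f=f_j$ outside $U_j$. Every point with $f(x)-\min f\le s_J\eta_J$ lies in $U_J$.*

*Proof:* To compare $F_j$ and $F_{j+1}$, translate and rescale so that $r_j=s_j=1$, $z_{j+1}=0$, and $\min F_j=0$. If $x\notin U_j$, admissibility gives

$$F_{j+1}(x)\ \le\ \frac{\eta_j}2+2\kappa_j^2+\kappa_j\|x\|\ \le\ \eta_j\max\{1,\|x\|/\Lambda\}\ \le\ F_j(x).$$

If $x\in U_{j+1}$, then $\|x\|\le\kappa_j(1+\Lambda)\le\eta_j/4$, and so

$$F_j(x)\ \le\ \eta_j/4\ \le\ \eta_j/2-\kappa_j^2\ \le\ F_{j+1}(x).$$

It follows that $U_{j+1}\subset U_j$, that $f=f_j$ outside $U_j$, and that $f=F_J$ on $U_J$. Hence $\min f=\min F_J$, which gives the last assertion. In the original coordinates the minimum is attained at $z_{J+1}$, whose norm is at most $\sum_jr_j<1$. Finally, $s_j/r_j\le1$ gives the Lipschitz bound. ∎

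Fix a randomized method. Let $\tau_j$ be the index of its first query in $U_j$ when it is run on $f_j$, with $\tau_j=\infty$ if there is none, and put $\tau_0=1$. The functions $f_j,\dots,f_J$ agree outside $U_j$, so their runs have the same queries up to and including index $\tau_j$. In particular $\tau_{j-1}\le\tau_j$.

Given an integer $T$, call stage $j$ *short* if $\tau_{j-1}<\infty$ and $\tau_j<\tau_{j-1}+T$. If at least $J'$ stages are not short, then $\tau_J\ge1+J'T$. Since the history up to the choice of query $\tau_{j-1}$ does not involve $H_j$, we have the following property.

**Property 4.1.** *Condition on the seed and on $H_1,\dots,H_{j-1}$, and suppose that $\tau_{j-1}<\infty$. After the change of variables $x\mapsto(x-z_j)/r_j$, queries $\tau_{j-1},\dots,\tau_{j-1}+T-1$ of the run on $f_j$ are the first $T$ queries of a deterministic method applied to $H_j$. They do not depend on $\eta_j$. Stage $j$ is short exactly when one of them is $\eta_j$-optimal for $H_j$.*

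### 4.2. Exact minimization

Let $e_0,\dots,e_n$ be the unit vertices of a regular simplex centered at the origin, so that $\max_ie_i^\top x\ge\|x\|/n$. Take

$$H(x)=\max_{0\le i\le n}\theta_i^\top(x,1), \tag{14}$$

where the $\theta_i\in\mathbb R^{n+1}$ are independent and uniform in small balls around $(e_i/2,0)$. If the balls are small enough, $H$ is admissible with $\Lambda=4n$, and its unique minimizer is the point where all pieces are equal.

Finding this point amounts to solving a linear system from scalar products. The next lemma is an almost sure version of a bound of Rabin [11] for that problem.

**Lemma 4.2.** *For any deterministic method, almost surely none of the first $T=n(n+3)/2$ queries minimizes (14).*

*Proof:* Every true run coincides with the forced run of its own labels, as in Lemma 3.1. It suffices to show that, for each fixed label sequence, the coefficients for which a query of the forced run equalizes all pieces form a Lebesgue null set. We may therefore take $\theta_0$ and $G_i=\theta_i-\theta_0$, $1\le i\le n$, to be independent standard Gaussian vectors, and condition on $\theta_0$.

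Let $L_i(t)$ be the span of the vectors $(x_{t'},1)$ with $t'\le t$ and label $i$. By Property 3.1, if a vector $q\notin L_i(t-1)$ is determined by the first $t-1$ answers, then $G_i^\top q\ne0$ almost surely. For $S\subset\{1,\dots,n\}$, define

$$N_S(t)=\{q\in\mathbb R^{n+1}:\ q\in L_i(t)\text{ and }G_i^\top q=0\text{ for all }i\in S\}.$$

These subspaces are nondecreasing in $t$ and are determined by the first $t$ answers.

Suppose that $N_S$ grows at time $t$. The label $i$ of that query belongs to $S$. The space $Y=N_{S\setminus\{i\}}(t)\cap L_i(t)$ is known before the answer is received, and it contains a vector outside $L_i(t-1)$. Almost surely, therefore, $G_i$ does not vanish on $Y$. Since $N_S(t)=Y\cap G_i^\perp$, we get $\dim Y=\dim N_S(t)+1$. Hence both $L_i(t)$ and $N_{S\setminus\{i\}}(t)$ have dimension at least $\dim N_S(t)+1$.

Apply this at the last time $N_S$ grew, and use induction on $|S|$. Almost surely, for all $S$ and $t$,

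$$\dim N_S(t)\ge k\ge1\quad\Longrightarrow\quad\sum_{i\in S}\dim L_i(t)\ \ge\ \sum_{j=1}^{|S|}(k+j).$$

If $x_t$ equalizes all pieces, then almost surely $(x_t,1)\in L_i(t-1)$ for every $i\ge1$. Thus $N_{\{1,\dots,n\}}(t-1)\ne\{0\}$, and $t-1\ge\sum_{j=1}^n(1+j)=T$. ∎

**Theorem 4.3.** *For all $n\ge1$ and finite $m\ge n+1$,*

$$R(n,m,0)\ \ge\ \Big\lfloor\frac m{n+1}\Big\rfloor\frac{n(n+3)}2\ \ge\ \frac{mn}4 .$$

*Proof:* Fix a randomized method, and nest $J=\lfloor m/(n+1)\rfloor$ copies of (14). The resulting function has at most $m$ pieces. Let $T=n(n+3)/2$ and choose the $\eta_j$ successively. Once $\eta_1,\dots,\eta_{j-1}$ are fixed, Property 4.1 and Lemma 4.2 show that the probability that stage $j$ is short tends to zero as $\eta_j\downarrow0$. Choose $\eta_j$ so that it is at most $1/(2J)$.

With probability at least $1/2$ no stage is short, and then none of the first $JT$ queries is a minimizer. A method using fewer than $JT$ evaluations therefore succeeds with probability at most $1/2$ on some function of the class. ∎

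### 4.3. Approximate minimization

To obtain explicit numbers $\eta_j$, we add curvature to (7). Let $h(w)=\|w\|^2/2$ for $\|w\|\le1$, and $h(w)=\|w\|-1/2$ otherwise. Let $W=\{g:\|g\|\le2\sqrt d\}$, condition the Gaussian matrix $G$ on $W^d$, and put $\xi_i=G_i/(4d)$. For $x=(u,w)$, define

$$H(x)=\frac12\max\Big\{h(w)+\max_i\{u_i+\xi_i^\top w\},\ \ h(w)-\bar u,\ \ \|x\|-2\Big\}. \tag{15}$$

**Lemma 4.4.** *For large $d$, the function (15) is admissible with $\Lambda=5$. Let $\eta=d^{-6}/256$ and $T=\lfloor d^2/300\rfloor$. For any deterministic method, the probability that one of its first $T$ queries is $\eta$-optimal is at most $1/10$.*

*Proof:* Since $\|\xi_i\|\le1/(2\sqrt d)$, the function is convex and 1-Lipschitz. Averaging pieces gives

$$2H(u,w)\ \ge\ \psi(w):=h(w)+\bar\xi^\top w/2 .$$

The function $\psi$ is minimized at $w^*=-\bar\xi/2$, with value $-\|w^*\|^2/2$. Put $u_i^*=(\bar\xi/2-\xi_i)^\top w^*$. Then $z=(u^*,w^*)$ lies in the unit ball and $2H(z)=\psi(w^*)$. Thus $z$ minimizes $H$, and $-1\le\min H\le0$. If $\|x-z\|\ge5$, the last term in (15) gives $H(x)\ge1$. This proves admissibility.

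On the unit ball, $\psi(w)-\psi(w^*)=\|w-w^*\|^2/2$. By convexity, every $\eta$-optimal point of $H$ has $\|w-w^*\|\le2\sqrt\eta$, that is,

$$\Big\|\sum_iG_i+8d^2w\Big\|\ \le\ \frac1d. \tag{16}$$

The function (15) has the form (4), and $W^d$ has Gaussian measure at least $0.99$. By Lemma 3.1(c), there is an open row except with probability at most $1/99$.

Condition on a record with an open row $i$, and then on all the other rows. The queries are now fixed. For each query, (16) confines $G_i$ to a ball of radius $1/d$, whose $\gamma_{A_i}$-measure is at most $d^{-\dim A_i}$. By Lemma 3.1(b) and (5), this has conditional probability at most $d^{-d/2+d/32}$. The total probability is at most $1/99+Td^{-d/4}\le1/10$. ∎

**Theorem 4.5.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\epsilon\le n^{-7}$,*

$$R(n,\infty,\epsilon)\ \ge\ c\,\frac{n^2\log(1/\epsilon)}{\log n}.$$

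*Proof:* Work in dimension $2d$, where $d=\lfloor n/2\rfloor$. Let $J\ge1$ be the largest integer with $n^{-7(2J-1)}\ge\epsilon$. Nest $J$ copies of (15), with every $\eta_j$ equal to the number $\eta\ge n^{-6}/4$ of Lemma 4.4. For large $n$,

$$s_J\eta=\frac\eta2\Big(\frac\eta{40}\Big)^{2(J-1)}\ \ge\ n^{-7(2J-1)}\ \ge\ \epsilon .$$

By Lemma 4.1, every $\epsilon$-optimal point lies in $U_J$.

Property 4.1 and Lemma 4.4 bound the expected number of short stages by $J/10$. With probability at least $4/5$, fewer than $J/2$ stages are short, and then $\tau_J\ge1+JT/2$. Hence $R(n,\infty,\epsilon)\ge JT/2$. Maximality of $J$ gives $J\ge\log(1/\epsilon)/(21\log n)$, which completes the proof. ∎

## 5. Conclusions

Exact minimization of a max-linear black box with $m\ge n+1$ pieces takes $\Theta(mn)$ evaluations. For deterministic methods in large dimension, the same cost is already unavoidable at accuracy $n^{-1/2}2^{-12m/n}$. Between that accuracy and $2^{-12}n^{-1/2}$, the lower bound grows by order $n^2$ evaluations per digit.

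These results count evaluations in exact real arithmetic. Algorithm `DFO-ML` may examine exponentially many candidates between evaluations, and the constant $n_0$ produced by Lemma 3.2 is very large.

For general convex functions, a factor $\log n$ remains open in both models. It separates Theorem 3.5 from Protasov's bound, and Theorem 4.5 from Proposition 2.3. We have also not determined the randomized complexity jointly in finite $m$ and positive $\epsilon$. Finally, our argument uses the fact that each answer is explained by a single piece, so it does not settle the corresponding question for smooth convex functions.
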